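# Piecewise Convex Function Estimation: The Price of Geometric Fidelity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is measured in noise at $N$ points, and its $\ell$th derivative changes sign an unknown number $K$ of times. Riedel's two-stage estimator attains the optimal order of the mean integrated square error (MISE) when these change points are nondegenerate. His theorem neither excludes false change points nor controls the constant. We construct a first stage that selects a convex cone of functions with at most $K$ change points. For equally spaced data, the cone lies within squared distance $O((K+1)\log N/N)$ of the unknown function, even when the change points cannot be detected. Any estimator can therefore be corrected to have no excess change points, at an additive cost of this nearly parametric order. The order is optimal, and exact minimax constants survive the correction. The smoothing spline constrained to the cone has exactly $K$ change points with probability tending to one. Under a mild further condition, the ratio of its MISE to that of the unconstrained spline tends to one for every derivative.

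## 1. Introduction

A curve estimate should not display more modes or inflection points than the curve itself has. We ask how much accuracy must be given up to guarantee this. Fix integers $1\le \ell\le m$ and write $H^m=W_{m,2}[0,1]$. For $g\in H^m$, let $K(g)$ be the number of sign changes of $g^{(\ell)}$, called its *change points*. They are local extrema when $\ell=1$ and inflection points when $\ell=2$.

A shape that is known in advance can often be imposed at no cost. Utreras [16] and Mammen and Thomas-Agnan [13] treat constrained smoothing splines, and the operators of [3, 4] correct arbitrary estimators. Least squares with one change point of unknown location is analyzed in [1, 2, 9], and Mammen [11] allows a given number of change points.

When the number is unknown, one can minimize it over a confidence region, following Donoho [7] and Davies and Kovac [5]. Davies, Kovac and Meise [6] obtain in this way a consistent count, rates for the locations, and estimation rates with logarithmic factors. They also combine shape constraints with minimal roughness. These results do not compare the risk with that of a given unconstrained estimator.

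Our starting point is Riedel's main theorem [15, Theorem 4.1]. Since MISE-optimal smoothing can create false change points [12], he locates the change points with an oversmoothed pilot. He then constrains a smoothing spline in small windows around them. For Gaussian errors and $f\in C^{\ell+1}$ with $f^{(\ell+1)}\neq0$ at the change points, he recovers the usual MISE bounds with different constants. He leaves open whether false change points arise outside the windows, and conjectures that the MISE ratio tends to one.

We use a different pilot and impose the constraints on the whole interval. For equally spaced data and **any** estimator $\tilde f$, the corrected estimator $\hat f$ satisfies, with probability at least $1-N^{-2}$,
$$
K(\hat f)\le K(f),\qquad 
\|\hat f-f\|_{L^2}\le \|\tilde f-f\|_{L^2}+O\Big(\sqrt{(K(f)+1)\log N/N}\Big).
$$
This holds uniformly over Sobolev balls, with no condition on the separation or strength of the change points. In this generality the selected constraints will often be wrong. The main new step is a deterministic inequality showing that any constraints compatible with the data are nevertheless almost satisfied by $f$.

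Section 2 states this inequality, which is proved in Appendix B. Section 3 constructs the pilot. Section 4 contains the two main theorems, and Section 5 gives a matching lower bound. Section 6 describes what remains open.

## 2. Error under Misspecified Convexity Constraints

The measurements are
$$
y_i=f(t_i)+\epsilon_i,\qquad i=1,\dots,N,\quad N\ge2,
$$
with $f\in H^m$ and deterministic $t_i\in[0,1]$. Let $F_N$ be the empirical distribution function of the $t_i$.

**Assumption A.** *The errors are independent, and $\mathbf E e^{x\epsilon_i}\le e^{\sigma^2x^2/2}$ for all real $x$, with $\sigma>0$ known. There is a distribution $F$ on $[0,1]$ with density between $c_F>0$ and $C_F$ such that $D_N=\sup|F_N-F|\le c_0$. Here $c_0$ is the constant of Lemma A.2.*

Assumption A is in force throughout. Unless indicated otherwise, the constants $c,C>0$ depend only on $m,c_F,C_F$. In asymptotic statements $\sigma$ and $F$ are fixed. We write $\|\cdot\|_I$ for the norm of $L^2(I)$, omitting $I=[0,1]$, and $\mathcal P_j$ for the polynomials of degree less than $j$. For $h>0$ put
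$$
\|v\|_h^2=\|v\|^2+h^{2m}\|v^{(m)}\|^2,\qquad
\|v\|_V^2=\frac1N\sum_i v(t_i)^2+h^{2m}\|v^{(m)}\|^2 .
$$
By Lemma A.2, these norms are uniformly equivalent when $D_N/c_0\le h\le1$.

A *sign pattern* with $K$ change points is a function $s:[0,1]\to\{\pm1\}$ that is constant on $K+1$ consecutive intervals and alternates between them. It defines the closed convex cone
$$
\mathcal C[s]=\{g\in H^m:\ s\,g^{(\ell)}\ge0\ \text{a.e.}\}.
$$
Formally, $K(g)$ is the least number of change points of a pattern whose cone contains $g$, and is infinite if there is none.

Let $P$ be the projection onto a closed convex set $\mathcal C$ in a Hilbert space. Since $P$ is nonexpansive,
$$
|Pz-f|\le|z-f|+\operatorname{dist}(f,\mathcal C). \tag{2.1}
$$
The comparison of Utreras [16] is the case $f\in\mathcal C$, and Riedel arranges for this case to have high probability. We bound the last term instead.

**Definition.** For $u\in L^2$, let
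$$
\|u\|_*=\sup\Big\{\Big|\int_I uv\Big|:\ I\subset[0,1]\text{ an interval},\ v\text{ monotone on }I,\ \|v\|_I\le1\Big\}.
$$

Clearly $\|u\|_*\le\|u\|$. Restricting to constant $v$ gives the continuous analogue of the multiresolution norm of [5, 6]; see also [8].

**Lemma 2.1.** *Let $I\subset[0,1]$ be an interval.*

*(a) If $v\in H^m(I)$ and $v^{(j)}$ does not change sign on $I$ for some $1\le j\le m$, then $|\int_Iuv|\le C\|u\|_*\|v\|_I$.*

*(b) If $u\in H^m$ and $0\le j\le m$, then $|I|^j\|u^{(j)}\|_I\le C(\|u\|_*+|I|^m\|u^{(m)}\|_I)$.*

*(c) If $v\in H^1(I)$ vanishes at the endpoints, then $|\int_Iuv|\le\|u\|_*|I|\,\|v'\|_I$.*

*(d) If $g_\nu,f\in H^m$ and $\|g_\nu-f\|_*\to0$, then $g_\nu\to f$ as distributions, and $K(f)\le\liminf K(g_\nu)$.*

*Proof.* (a) The function $v^{(j-1)}$ is monotone, and each integration at most doubles the number of monotone pieces. Apply the definition on each piece of $v$.

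(b) Let $p$ be the $L^2(I)$ projection of $u$ onto $\mathcal P_m$. By (a), $\|p\|_I^2=\int_Iup\le C\|u\|_*\|p\|_I$. Now use (A.3), and then (A.1) with $\eta=|I|$.

(c) Integrate by parts, using $|\int_{I'}u|\le\|u\|_*|I|^{1/2}$ for subintervals $I'\subset I$.

(d) Convergence as distributions follows from (c). Suppose the lower limit is finite. Pass to a subsequence on which $K(g_\nu)$ equals it, the initial signs of minimal patterns agree, and their change points converge. The sign conditions pass to the limit on each open interval between the limiting points. $\square$

**Theorem 2.2 (Distance to a misspecified cone).** *Let $f\in\mathcal C[s_0]$ and $g\in\mathcal C[s]$. Suppose the change points of $s_0$ and $s$ together cut $[0,1]$ into $n$ intervals, and put $\delta=\|f-g\|_*$. For every $h>0$,*
$$
\operatorname{dist}_h(f,\mathcal C[s])^2\le
C\Big(n\delta^2+\sqrt n\,\delta\,h^m\|f^{(m)}\|+h^{2m}\|f^{(m)}-g^{(m)}\|^2\Big), \tag{2.2}
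$$
*where the distance is taken in $\|\cdot\|_h$ and $C$ depends only on $m$.*

The proof is in Appendix B. Letting $h\to0$ bounds the $L^2$ distance from $f$ to the cone by $C\sqrt n\,\|f-g\|_*$. This can be far smaller than $\|f-g\|$.

We also need some facts about the smoothing spline, the minimizer over $H^m$ of
$$
\frac1N\sum_i\big(y_i-g(t_i)\big)^2+\lambda\|g^{(m)}\|^2,\qquad \lambda=h^{2m}. \tag{2.3}
$$
The orders of its bias and variance are classical; see [15, Theorem 2.1]. We include a proof under the present design condition.

**Lemma 2.3.** *Fix $f\in H^m$, and let $h\to0$ with $D_N=o(h)$. The minimizer of (2.3) is $\tilde f=f+b+Z$, where $b$ is deterministic, $\mathbf EZ=0$, and*
$$
\|b\|_V=o(h^m),\qquad \big(\mathbf E\|Z\|_V^4\big)^{1/2}\le \frac{C\sigma^2}{Nh}.
$$
*For each fixed smooth function $\omega$,*
$$
\mathbf E\|\omega Z\|_V^2\le \frac{C\sigma^2}{Nh}\Big(\int\omega^2\,dF+o(1)\Big). \tag{2.4}
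$$
*If all $\operatorname{Var}\epsilon_i\ge\sigma_0^2$, then $\mathbf E\|Z^{(j)}\|^2\ge c\sigma_0^2/(Nh^{2j+1})$ for $0\le j\le m$ and large $N$.*

*Proof.* Define $k_i\in H^m$ by $\langle k_i,v\rangle_V=v(t_i)$. The normal equations give
$$
Z=\frac1N\sum_i\epsilon_ik_i,\qquad \langle b,v\rangle_V=-h^{2m}\int f^{(m)}v^{(m)} .
$$
Taking $v=b$ yields $\|b\|_V\le h^m\|f^{(m)}\|$. Thus $b\to0$ in $L^2$ while $b^{(m)}$ stays bounded, so $b^{(m)}\to0$ weakly. The same identity now gives $\|b\|_V^2=o(h^{2m})$.

By (A.2), and by testing against a bump of width $h$,
$$
k_i(t_i)=\|k_i\|_V^2\asymp 1/h .
$$
Expanding $\|Z\|_V^4$ and using independence gives the fourth moment bound.

By Leibniz's rule, $\|\omega k_i\|_V^2-\langle k_i,\omega^2k_i\rangle_V$ is bounded by a sum of terms $C_\omega h^{2m}\|k_i^{(j)}\|\|k_i^{(j')}\|$ with $j,j'\le m$ and $j+j'<2m$. Each is $O_\omega(1)$ by (A.1). Hence $\|\omega k_i\|_V^2\le C\omega(t_i)^2/h+O_\omega(1)$, which proves (2.4).

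Finally, (A.2) with Sobolev order $j\in\{1,\dots,m\}$ gives
$$
c\,\eta h^{-2}\le\|k_i\|^2+\eta^{2j}\|k_i^{(j)}\|^2,\qquad 0<\eta\le1 .
$$
Let $\kappa$ be a small constant. Taking $j=m$ and $\eta=\kappa h$ shows that $\|k_i\|^2\ge c/h$. Taking $\eta=h/\kappa$ shows that $\|k_i^{(j)}\|^2\ge ch^{-2j-1}$ for $j\ge1$. The variance bound follows. $\square$

## 3. Convergence of the Pilot

Divide $[0,1]$ into $M=\lfloor c_0/D_N\rfloor$ cells of equal length. Since $D_N\ge1/(2N)$ and $c_0\le1/2$, we have $1\le M\le N$. On each cell, fit a member of $\mathcal P_m$ to the data by least squares. Call the resulting piecewise polynomial $Y$.

The next lemma adapts the known logarithmic complexity of the monotone cone (see [1]) to our setting.

**Lemma 3.1.** *There are a constant $A=A(m,c_F,C_F)$ and an event $\Omega$, determined by the errors, such that $\mathbf P(\Omega)\ge1-N^{-2}$ and, on $\Omega$,*
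$$
\|Y-f\|_*\le A\Big(\sigma\sqrt{\log N/N}+D_N^m\|f^{(m)}\|\Big).
$$

*Proof.* Write $Y=Ly$. The linear map $L$ reproduces $\mathcal P_m$ on each cell $I$, and Lemma A.2 gives
$$
\|Lz\|_I^2\le \frac CN\sum_{t_i\in I}z_i^2 .
$$
A cell contains at most $CN|I|$ points, and the Taylor remainder of $f$ on it is at most $|I|^{m-1/2}\|f^{(m)}\|_I$. The bias of $Y$ therefore has $L^2$ norm at most $CD_N^m\|f^{(m)}\|$.

It remains to bound $\xi=L\epsilon$. Its restrictions to different cells are independent. By the bound on $L$, the variable $\int\xi v$ is sub-Gaussian with variance proxy $\varsigma^2\|v\|^2$, where $\varsigma^2=C\sigma^2/N$.

A monotone function splits into at most two pieces of constant sign. By symmetry, consider $v\ge0$ nonincreasing on an interval, with $\|v\|\le1$, extended by zero. Give the number $0$ to the cell containing the left endpoint, and number the later cells $1,2,\dots$. Let $G_j$ be the union of the existing cells numbered $2^j,\dots,2^{j+1}-1$. For nonempty $G_j$, let $a_j$ be its left endpoint and put
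$$
X_j=(M/2^j)^{1/2}\sup_{t\in G_j}\Big|\int_{a_j}^t\xi\Big|,\qquad j\ge1 .
$$
Since $v\ge v(a_j)$ on $G_{j-1}$, we have $\sum_{j\ge1}v(a_j)^22^j/M\le2$. The second mean value theorem and Cauchy–Schwarz give
$$
\Big|\int\xi v\Big|\le2\max_{\text{cells }I}\|\xi\|_I+\Big(2\sum_{j\ge1}X_j^2\Big)^{1/2}.
$$

We use the following case of Dudley's inequality [17, Theorem 8.1.6]. If a continuous process $U$ on $[0,1]$ starts at zero and has sub-Gaussian increments with variance proxy $\varsigma^2|t-t'|$, then $\mathbf E\exp(\sup U^2/(C\varsigma^2))\le2$. After rescaling, this gives $\mathbf E\exp(X_j^2/(C\varsigma^2))\le2$. The same bound holds for $\|\xi\|_I^2$, which is a sum of $m$ squared sub-Gaussian variables.

The $X_j$ are independent and number at most $\log_2N$. Therefore
$$
\mathbf P\Big(\sum_jX_j^2>8C\varsigma^2\log N\Big)\le N^{-7},\qquad
\mathbf P\big(\|\xi\|_I^2>8C\varsigma^2\log N\big)\le2N^{-8}.
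$$
A union bound over the cells and the two directions completes the proof. $\square$

**The pilot.** Choose $B>0$ and set
$$
\tau=A\Big(\sigma\sqrt{\log N/N}+BD_N^m\Big),\qquad
\mathcal G=\{g\in H^m:\ \|g^{(m)}\|\le B,\ \|Y-g\|_*\le\tau\}.
$$
Let $\hat K=\min_{g\in\mathcal G}K(g)$. Among the members of $\mathcal G$ with $\hat K$ change points, let $\hat g$ minimize $\|g^{(m)}\|$. Let $\hat s$ be a pattern for $\hat g$ with $\hat K$ change points, and put $\hat{\mathcal C}=\mathcal C[\hat s]$. If no member of $\mathcal G$ has finite $K$, take $\hat K=0$ and $\hat s\equiv1$.

The minimizer exists by Lemma 2.1(b),(d), since $\mathcal G$ is closed, convex and bounded in $H^m$. Ties may be broken in any measurable way. The selection principle is that of [5, 6, 7]. Only the cone is passed to the second stage.

The bound $B$ can be very crude. For equally spaced points $D_N=O(1/N)$, so even $B=\sqrt N$ gives $\tau=O(\sqrt{\log N/N})$.

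**Theorem 3.2.** *Let $\|f^{(m)}\|\le B$ and $K=K(f)<\infty$.*

*(a) On $\Omega$, we have $\hat K\le K$ and*
$$
\operatorname{dist}_h(f,\hat{\mathcal C})\le C\big(\sqrt{K+1}\,\tau+Bh^m\big)\quad\text{for all }h>0 .
$$

*(b) Fix $f$, and let $B=B_N$ be such that $\tau\to0$. For large $N$, on $\Omega$, we have $\hat K=K$ and*
$$
\operatorname{dist}_h(f,\hat{\mathcal C})^2\le C_f(\tau^2+\tau h^m)+o(1)\,h^{2m},
$$
*where the $o(1)$ is deterministic and independent of $h$.*

*(c) In (b), suppose also that $|f^{(\ell)}(t)|\ge c_f|t-x_k|^\nu$ near each change point $x_k$, for some $\nu>0$. For large $N$, on $\Omega$, the change points of $\hat s$ satisfy*
$$
|\hat x_k-x_k|\le C_f\,\tau^{2/(2\ell+2\nu+1)}.
$$

*Proof.* (a) On $\Omega$ we have $f\in\mathcal G$. Hence $\hat K\le K$, $\|f-\hat g\|_*\le2\tau$ and $\|f^{(m)}-\hat g^{(m)}\|\le2B$. Apply Theorem 2.2 with $n\le2K+1$.

(b) By Lemma 2.1(d), there is $\delta_f>0$ such that
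$$
\|g-f\|_*<\delta_f\quad\Longrightarrow\quad K(g)\ge K. \tag{3.1}
$$
So $\hat K=K$ once $2\tau<\delta_f$, and then $\|\hat g^{(m)}\|\le\|f^{(m)}\|$.

Consider any sequence with $\|g_\nu-f\|_*\to0$ and $\|g_\nu^{(m)}\|\le\|f^{(m)}\|$. Then $g_\nu^{(m)}\to f^{(m)}$ weakly in $L^2$, and the norm bound makes the convergence strong. Thus $\sup_\Omega\|\hat g^{(m)}-f^{(m)}\|\to0$, and (2.2) gives the claim.

(c) Suppose $\hat s$ has no change point within a small distance $w$ of $x_k$. Then its sign is opposite to that of $f^{(\ell)}$ on an interval $I$ of length $w$ adjacent to $x_k$. Let $\varphi$ be a fixed nonnegative smooth bump rescaled to $I$. By Lemma 2.1(c),
$$
c_f'\,w^{\nu+1}\le\Big|\int\varphi\,(f-\hat g)^{(\ell)}\Big|
=\Big|\int\varphi^{(\ell)}(f-\hat g)\Big|\le C\tau w^{1/2-\ell}.
$$
This fails when $w$ is a large multiple of $\tau^{2/(2\ell+2\nu+1)}$. Each of $K$ disjoint windows therefore contains one of the $K$ points $\hat x_k$. $\square$

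For $\nu=1$ and $\ell=1,2$, the location rates in (c) are those of [6]. The new content is the bound on the distance to the cone.

## 4. Efficient Two-Stage Estimators with Geometric Fidelity

The first main theorem corrects an arbitrary estimator. That estimator may use the same data as the pilot and may be tuned in any way.

**Theorem 4.1 (Correction of an arbitrary estimator).** *Let $\tilde f$ be any $L^2$-valued estimator, and define*
$$
\hat f=\arg\min_{g\in\hat{\mathcal C}}\Big\{\|g-\tilde f\|^2+(\tau/B)^2\|g^{(m)}\|^2\Big\}.
$$
*Let $\|f^{(m)}\|\le B$ and $K=K(f)<\infty$. With probability at least $1-N^{-2}$,*
$$
K(\hat f)\le K\qquad\text{and}\qquad
\|\hat f-f\|\le\|\tilde f-f\|+C\sqrt{K+1}\,\tau. \tag{4.1}
$$
*Moreover,*
$$
\big(\mathbf E\|\hat f-f\|^2\big)^{1/2}\le\big(\mathbf E\|\tilde f-f\|^2\big)^{1/2}+C\sqrt{K+1}\,\tau+\|f\|/N. \tag{4.2}
$$
*If $f$ is fixed, $\tau\to0$ and $\|\tilde f-f\|\to0$ in probability, then $\mathbf P(K(\hat f)=K)\to1$.*

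*Proof.* Put $h^m=\tau/B$. The map $g\mapsto(g,h^mg^{(m)})$ embeds $(H^m,\|\cdot\|_h)$ isometrically in $L^2\times L^2$. The image of $\hat f$ is the projection of $(\tilde f,0)$ onto the image of $\hat{\mathcal C}$. Since $h^m\|f^{(m)}\|\le\tau$, (2.1) gives
$$
\|\hat f-f\|\le\|\tilde f-f\|+\tau+\operatorname{dist}_h(f,\hat{\mathcal C}).
$$
On $\Omega$, Theorem 3.2(a) yields (4.1). Off $\Omega$, the distance is at most $\|f\|+\tau$, because $0\in\hat{\mathcal C}$. Minkowski's inequality gives (4.2). The last assertion follows from (4.1) and (3.1). $\square$

**Corollary 4.2.** *Take equally spaced points and $B=\sqrt N$. Let $\mathcal F_N$ be any class of functions with $\|f\|\le\sqrt N$, $\|f^{(m)}\|\le\sqrt N$ and $K(f)\le K_N$. Suppose that*
$$
\sup_{\mathcal F_N}\mathbf E\|\tilde f-f\|^2\le r_N,\qquad \frac{(K_N+1)\log N}{N}=o(r_N).
$$
*Then*
$$
\sup_{\mathcal F_N}\mathbf E\|\hat f-f\|^2\le(1+o(1))\,r_N,\qquad
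\sup_{\mathcal F_N}\mathbf P\big(K(\hat f)>K(f)\big)\le N^{-2}.
$$

This is immediate from Theorem 4.1. The correction does not depend on $\mathcal F_N$, so it also preserves adaptation across such classes.

For example, take equally spaced points and $N(0,\sigma^2)$ errors. Nussbaum [14] proved that the minimax MISE over $\{\|f^{(m)}\|\le Q\}$ is asymptotic to Pinsker's bound
$$
\big((2m+1)Q^2\big)^{\frac1{2m+1}}\Big(\frac{m\,\sigma^2}{\pi(m+1)N}\Big)^{\frac{2m}{2m+1}} .
$$
After correction, his estimator obeys the same bound, constant included, uniformly over the members of this ball with $\|f\|\le\sqrt N$ and $K(f)\le K_N=o(N^{1/(2m+1)}/\log N)$.

The second main theorem keeps the constrained smoothing spline as the second stage. It is the direct counterpart of [15, Theorem 4.1].

**Theorem 4.3 (Shape and MISE of the constrained spline).** *Fix $f\in H^m$ with $K=K(f)<\infty$. Let $h\to0$, let $B_N\ge\max(1,\|f^{(m)}\|)$ for large $N$, and assume $B_ND_N^m=o(h^m)$. Let $\tilde f$ and $\hat f$ minimize (2.3) over $H^m$ and over $\hat{\mathcal C}$, respectively. Put $R_N=h^{2m}+1/(Nh)$.*

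*(a) $\mathbf P(K(\hat f)>K)\le N^{-2}$ for large $N$, and $\mathbf P(K(\hat f)=K)\to1$.*

*(b) We have*
$$
\big(\mathbf E\|\hat f-f\|_V^2\big)^{1/2}\le\big(\mathbf E\|\tilde f-f\|_V^2\big)^{1/2}+o(R_N^{1/2}),
$$
*and, for $0\le j\le m$,*
$$
\mathbf E\|\hat f^{(j)}-f^{(j)}\|^2=O\Big(\lambda^{(m-j)/m}+\frac1{N\lambda^{(2j+1)/(2m)}}\Big).
$$

*(c) Suppose also that $\ell<m$, that $f^{(\ell)}\ne0$ almost everywhere, that $h\asymp N^{-1/(2m+1)}$, and that the error variances are bounded away from zero. Then*
$$
\frac{\mathbf E\|\hat f^{(j)}-f^{(j)}\|^2}{\mathbf E\|\tilde f^{(j)}-f^{(j)}\|^2}\longrightarrow1,\qquad 0\le j\le m .
$$

Riedel assumes $D_N\lambda^{-5/(4m)}\to0$, that is, $D_N=o(h^{5/2})$. Under that assumption, $B_N=D_N^{-1/2}$ meets our conditions for every $f$. The theorem needs no derivative of order $\ell+1$ and no Gaussian errors. Parts (a) and (b) allow $f^{(\ell)}$ to vanish on whole intervals.

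*Proof.* We first prove (b). We have $D_N=o(h)$, so $Nh\to\infty$ and $R_N\to0$. Since $R_N\ge N^{-2m/(2m+1)}$, we also have $\tau^2=o(R_N)$. Let $q$ be the $V$-projection of $f$ onto $\hat{\mathcal C}$, and put $d_N=\|q-f\|_V$. Using Theorem 3.2(b) on $\Omega$, and $d_N\le\|f\|_V$ off $\Omega$, we obtain
$$
\mathbf E d_N^2=o(R_N). \tag{4.3}
$$
The criterion (2.3) equals $\|g-\tilde f\|_V^2$ plus a constant, so $\hat f$ is the $V$-projection of $\tilde f$. The first claim of (b) follows from (2.1) and (4.3). The second then follows from Lemma 2.3 and (A.1).

For (a), we have $K(\hat f)\le\hat K\le K$ on $\Omega$. By (b) and (3.1), $K(\hat f)\ge K$ with probability tending to one.

For (c), fix $\kappa>0$. The zero set of the continuous function $f^{(\ell)}$ is compact and has measure zero. Choose a smooth $\omega$ that equals $1$ on a relatively open neighborhood $U$ of this set and satisfies $\int\omega^2dF\le\kappa$. By (A.1), multiplication by $\omega$ is bounded in $\|\cdot\|_V$ uniformly in $N$. Define
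$$
g=q+(1-\omega)(\tilde f-f).
$$
Both $\|q-f\|_V$ and $\|g-f\|_V$ are $O_P(h^m)$. By (A.2), both $q^{(\ell)}$ and $g^{(\ell)}$ are within $O_P(h^{m-\ell-1/2})=o_P(1)$ of $f^{(\ell)}$ in the supremum norm.

Outside $U$, $|f^{(\ell)}|$ is bounded away from zero, so $g^{(\ell)}$ and $q^{(\ell)}$ have the same strict sign there with probability tending to one. On $U$ we have $g=q$. Hence $g\in\hat{\mathcal C}$ on an event $E_N$ with $\mathbf P(E_N)\to1$. On $E_N$,
$$
\|\hat f-\tilde f\|_V\le\|g-\tilde f\|_V\le d_N+\|\omega b\|_V+\|\omega Z\|_V .
$$
Off $E_N$, comparison with $q$ gives the bound $d_N+\|b\|_V+\|Z\|_V$. The fourth moment estimate shows that $\mathbf E[\|Z\|_V^2\mathbf 1_{E_N^c}]=o(R_N)$. Lemma 2.3 and (4.3) now yield
$$
\limsup R_N^{-1}\,\mathbf E\|\hat f-\tilde f\|_V^2\le C\sigma^2\kappa .
$$
Since $\kappa$ is arbitrary, (A.1) gives $\mathbf E\|\hat f^{(j)}-\tilde f^{(j)}\|^2=o(h^{-2j}R_N)$. By the variance bound of Lemma 2.3, $\mathbf E\|\tilde f^{(j)}-f^{(j)}\|^2$ is at least a positive multiple of $h^{-2j}R_N$. Minkowski's inequality finishes the proof. $\square$

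## 5. Optimality of the Remainder

A *correction rule* is a measurable map $T$ that takes the data $y$ and a preliminary estimate and returns a member of $H^m$. The rule of Theorem 4.1 satisfies the hypothesis below with $\alpha=N^{-2}$.

**Theorem 5.1.** *Let $t_i=i/N$, let the errors be $N(0,\sigma^2)$, and let $\ell\le K\le N^\gamma$ with $0<\gamma<1/(4m+1)$. Suppose that, when $f=0$,*
$$
\mathbf P\big(K(T(y,\tilde f))>0\big)\le\alpha\quad\text{for every estimator }\tilde f .
$$
*Then for large $N$ there is an $f$ with $\|f\|\le1$, $\|f^{(m)}\|\le1$ and $K(f)\le K$ such that, for the error-free input $\tilde f\equiv f$,*
$$
\mathbf P_f\Big(\|T(y,\tilde f)-f\|^2\ge c_{m,\gamma}\,\sigma^2\frac{K\log N}{N}\Big)\ge1-\alpha-o(1).
$$

*Proof.* We use the standard second moment argument for sparse alternatives [10]. Let $\psi(t)=t^m(1-t)^m$ on $[0,1]$, extended by zero. Its $\ell$th derivative is nonzero and has integral zero, so it changes sign. Counting the zeros at the endpoints shows that it has at most $\ell$ zeros in $(0,1)$. By Lemma 2.1(d), $\psi$ has positive $L^2$ distance $c_\psi$ from $\{g:K(g)=0\}$.

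Choose $\beta$ with $2\gamma<\beta<(1-\gamma)/(2m)$, and put
$$
L=\lfloor N^\beta\rfloor,\quad n=\Big\lfloor\frac{K+1}{\ell+1}\Big\rfloor,\quad
\kappa=\frac{\beta-2\gamma}4,\quad a^2=\kappa\sigma^2\frac{L\log N}N .
$$
Divide $[0,1]$ into $L$ equal cells, and form $n$ disjoint groups of $p=\lfloor L/n\rfloor$ cells. For a set $S$ containing one cell index from each group, let
$$
f_S(t)=a\sum_{j\in S}\psi(Lt-j+1).
$$
Then $K(f_S)\le n(\ell+1)-1\le K$. Also $\|f_S\|^2$ and $\|f_S^{(m)}\|^2$ are $O(N^{\gamma+2m\beta-1}\log N)=o(1)$.

Each bump contributes at most $2\kappa\log N$ to $\sum_if_S(t_i)^2/\sigma^2$. Let $S,S'$ be independent and uniform. The likelihood ratio of the uniform mixture of the laws $\mathbf P_{f_S}$ to $\mathbf P_0$ has second moment
$$
\mathbf E_{S,S'}\exp\Big(\sigma^{-2}\sum_if_S(t_i)f_{S'}(t_i)\Big)
\le\Big(1+\frac{N^{2\kappa}}p\Big)^n\le\exp\Big(\frac{2n^2N^{2\kappa}}L\Big)\to1 .
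$$
So the total variation distance between the mixture and $\mathbf P_0$ tends to zero.

Let $E$ be the set of $y$ such that $K(T(y,f_S))>0$ for some $S$. Apply the hypothesis to the estimator that returns the first such $f_S$, and returns zero if there is none. This gives $\mathbf P_0(E)\le\alpha$. Consequently $\mathbf P_{f_S}(E)\le\alpha+o(1)$ for some $S$.

Outside $E$, the function $T(y,f_S)$ has no change point. Summing over the $n$ occupied cells gives $\|T(y,f_S)-f_S\|^2\ge c_\psi^2na^2/L$, which is the required bound. $\square$

## 6. Potential Extensions

- The second stage is a convex program, but the pilot searches over sign patterns. We give no efficient algorithm for that search. We also do not decide whether the cheaper, locally constrained estimator of [15] can have false change points.
- Our results require $1\le\ell\le m$. For $\ell=m$, or when $f^{(\ell)}$ vanishes on a set of positive measure, Theorems 4.1 and 4.3(a),(b) apply, but we do not claim the limit in Theorem 4.3(c).
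- The upper bound (4.1) holds for every $K$. Its optimality is proved only in the range of Theorem 5.1.

## 7. Summary

A pilot need not find the true change points in order to be useful. By Theorems 2.2 and 3.2, the cone it selects is within nearly parametric distance of the unknown function. Excess change points can therefore be removed from any estimator at a cost of order $\sqrt{(K+1)\log N/N}$ in $L^2$ error for equally spaced data, and this order cannot be improved in general. For smoothing splines, the procedure gives the correct number of change points on the whole interval. Under the conditions of Theorem 4.3(c), it also gives a MISE ratio tending to one.

## Appendix A. Interpolation Inequalities

**Lemma A.1.** *Let $v\in H^m(I)$ and $0<\eta\le|I|$. Then*
$$
\eta^j\|v^{(j)}\|_I\le C\big(\|v\|_I+\eta^m\|v^{(m)}\|_I\big),\qquad 0\le j\le m, \tag{A.1}
$$
$$
\eta^{j+1/2}\sup_I|v^{(j)}|\le C\big(\|v\|_I+\eta^m\|v^{(m)}\|_I\big),\qquad 0\le j<m, \tag{A.2}
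$$
$$
\min_{p\in\mathcal P_m}\|v-p\|_I\le C|I|^m\|v^{(m)}\|_I. \tag{A.3}
$$
*If $I=[a,b]$ and $|I|\ge3\eta$, then $\|v\|_I$ on the right of (A.1) may be replaced by $\|v\|_{[a+\eta,b-\eta]}$.*

*Proof.* The displayed bounds are the standard Sobolev and Poincaré inequalities, rescaled. For the last assertion, apply (A.3) on $[a,a+2\eta]$. The norms of a polynomial on this interval and on its right half are comparable, so
$$
\|v\|_{[a,a+2\eta]}\le C\big(\|v\|_{[a+\eta,a+2\eta]}+\eta^m\|v^{(m)}\|_I\big).
$$
The other endpoint is treated in the same way. $\square$

**Lemma A.2.** *There is $c_0=c_0(m,c_F,C_F)\in(0,1/2]$ with the following properties. If $D_N\le c_0h$ and $h\le1$, then $c\|v\|_h\le\|v\|_V\le C\|v\|_h$ on $H^m$. If $D_N\le c_0|I|$ and $p\in\mathcal P_m$, then*
$$
c\|p\|_I^2\le \frac1N\sum_{t_i\in I}p(t_i)^2\le C\|p\|_I^2 .
$$

*Proof.* As in [15, Appendix A], we use Koksma's inequality. Integration by parts and Lemma A.1 give
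$$
\Big|\frac1N\sum_{t_i\in I}v(t_i)^2-\int_Iv^2dF\Big|
\le D_N\Big(2\sup_Iv^2+\int_I|(v^2)'|\Big)
\le \frac{CD_N}\eta\big(\|v\|_I^2+\eta^{2m}\|v^{(m)}\|_I^2\big).
$$
Take $I=[0,1]$ and $\eta=h$ for the first claim. Take $v=p$ and $\eta=|I|$ for the second. $\square$

## Appendix B. Proof of Theorem 2.2

The proof is a cutoff argument of the kind used for Caccioppoli inequalities. Where the two patterns agree, we discard all but a bounded number of blocks near the endpoints. The cutoff is inexpensive because a dual function almost vanishes in each block.

Put $u=f-g$ and $k=m-\ell$. We may assume $\delta>0$. Let $q$ be the $\|\cdot\|_h$-projection of $f$ onto $\mathcal C[s]$, and set
$$
r=f-q,\qquad e(I)^2=\|r\|_I^2+h^{2m}\|r^{(m)}\|_I^2 .
$$
The letter $J$ denotes one of the $n$ intervals of the common partition. We call $J$ *agreeing* if $s=s_0$ on it, and put
$$
\theta_J=\delta+h^m\|q^{(m)}\|_J .
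$$

**Step 1. Optimality conditions.** The cone contains $\mathcal P_\ell$ and $\ell\le m$, so $\int rp=0$ for $p\in\mathcal P_\ell$. Consequently
$$
W(t)=\int_t^1\frac{(x-t)^{\ell-1}}{(\ell-1)!}\,r(x)\,dx
$$
satisfies $W^{(\ell)}=(-1)^\ell r$, and $W,\dots,W^{(\ell-1)}$ vanish at $0$ and $1$. For $\varphi\in H^k$ define
$$
\Lambda(\varphi)=\int W\varphi+h^{2m}\int r^{(m)}\varphi^{(k)} .
$$
Integration by parts gives $\langle r,v\rangle_h=\Lambda(v^{(\ell)})$ for $v\in H^m$. Since $q$ is a projection onto a cone, $\Lambda(\varphi)\le0$ whenever $s\varphi\ge0$, and $\Lambda(q^{(\ell)})=0$.

Let $\chi:[0,1]\to[0,1]$ be smooth. The numbers $\Lambda(\chi q^{(\ell)})$ and $\Lambda((1-\chi)q^{(\ell)})$ are nonpositive and sum to zero. Thus
$$
\Lambda(\chi q^{(\ell)})=0. \tag{B.1}
$$
Suppose also that $\chi=1$ wherever $s\ne s_0$. Then $\Lambda((1-\chi)f^{(\ell)})\le0$ and $\Lambda(\chi g^{(\ell)})\le0$, so
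$$
\|r\|_h^2=\Lambda(f^{(\ell)})\le\Lambda(\chi f^{(\ell)})\le\Lambda(\chi u^{(\ell)}). \tag{B.2}
$$

**Step 2. Blocks.** Fix an agreeing $J$ and write $\theta=\theta_J$. For $I=[a,b]\subset J$, let
$$
d(I)=\min_{p\in\mathcal P_\ell}\|q-p\|_I .
$$
If $|I|\ge3h$, put $I^-=[a+h,b-h]$. Apply the last assertion of Lemma A.1 to $q-p$, with $p$ optimal for $I^-$. This gives
$$
d(I)+\sum_{j=\ell}^mh^j\|q^{(j)}\|_I\le C\big(d(I^-)+\theta\big). \tag{B.3}
$$

Call $I$ *active* if $|I|\ge3h$ and $d(I^-)\ge\theta$. Starting from the left end of $J$, repeatedly remove the shortest active interval that begins at the current point. Stop when there is none, and keep any remainder as a last block.

This divides $J$ into finitely many blocks, all active except possibly the last. By minimality and the continuity of $d$, every block has $|I|\le3h$ or $d(I^-)\le\theta$.

**Step 3. The pairing of $r$ and $u$ on a block.** We claim that, for a block $I$ and any subinterval $I'\subset I$,
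$$
\Big|\int_{I'}ru\Big|\le C\Big(e(I)\big(\delta+h^m\|u^{(m)}\|_I\big)+\delta\theta\Big). \tag{B.4}
$$
If $|I|\le3h$, this follows from Cauchy–Schwarz and Lemma 2.1(b).

Otherwise (B.3) provides $p\in\mathcal P_\ell$ with $\|q-p\|_I\le C\theta$. Then $\|f-p\|_I\le e(I)+C\theta$. The $\ell$th derivatives of $f-p$ and $q-p$ do not change sign on $I$. Apply Lemma 2.1(a) to each term of $r=(f-p)-(q-p)$.

**Step 4. An approximate zero of $W$ in each active block.** Let $I$ be active. We construct $\Phi_I\in H^\ell$, supported in $I^-$, such that $\|\Phi_I^{(\ell)}\|\le Ce(I)$ and $W-\Phi_I$ has a zero in the interior of $I$.

Write $d=d(I^-)\ge\theta>0$, and let $p$ attain it. On $I^-$, the function $q-p$ is orthogonal to $\mathcal P_\ell$. Integrating $\ell$ times as in Step 1 gives $\Psi\in H^\ell$, supported in $I^-$, with $\Psi^{(\ell)}=(-1)^\ell(q-p)/d$ there. Hence
$$
\|\Psi^{(\ell)}\|=1,\qquad \int\Psi q^{(\ell)}=d .
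$$
Choose a smooth $\zeta$ with values in $[0,1]$, supported in the interior of $I$, equal to $1$ on $I^-$, and with $|\zeta^{(j)}|\le Ch^{-j}$ for $j\le m$. By (B.1), Leibniz's rule and (B.3),
$$
\Big|\int W\zeta q^{(\ell)}\Big|
=h^{2m}\Big|\int r^{(m)}(\zeta q^{(\ell)})^{(k)}\Big|
\le Ce(I)\sum_{j=\ell}^mh^j\|q^{(j)}\|_I\le Ce(I)\,d .
$$
Set $\Phi_I=\big(d^{-1}\int W\zeta q^{(\ell)}\big)\Psi$. It satisfies the required norm bound, and
$$
\int(W-\Phi_I)\,\zeta q^{(\ell)}=0 .
$$
The weight $\zeta q^{(\ell)}$ has one sign, and it is nonzero because $d>0$. The continuous function $W-\Phi_I$ must therefore vanish somewhere inside $I$.

Now let $T$ be a union of $\ell+1$ consecutive blocks. At least $\ell$ of them are active. Let $\Phi$ be the sum of their functions $\Phi_I$, whose supports are disjoint. Then $W-\Phi$ has $\ell$ distinct zeros in $T$.

By Rolle's theorem, each derivative of $W-\Phi$ of order less than $\ell$ has a zero in $T$. The same is true of $\Phi$. Both functions have $\ell$th derivative of $L^2(T)$ norm at most $Ce(T)$. Repeated use of Poincaré's inequality gives
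$$
\|W^{(i)}\|_T\le C|T|^{\ell-i}e(T),\qquad 0\le i\le\ell. \tag{B.5}
$$

**Step 5. The cutoff.** Set $\chi=1$ on every non-agreeing $J$, and on every agreeing $J$ with at most $2\ell+1$ blocks.

On each remaining $J$, form two *transition intervals*: the union of the first $\ell+1$ blocks and the union of the last $\ell+1$ blocks. Let $\chi$ decrease from $1$ to $0$ on the first, vanish between them, and increase back to $1$ on the second. On each transition interval $T$, take $\chi$ smooth, constant near the endpoints, and with $|\chi^{(j)}|\le C|T|^{-j}$ for $j\le m+1$.

Then (B.2) applies, and integration by parts gives
$$
\|r\|_h^2\le\int\chi ru+\int\rho u+h^{2m}\int r^{(m)}(\chi u^{(\ell)})^{(k)},
\qquad
\rho=(-1)^\ell\sum_{i=1}^\ell\binom\ell i\chi^{(i)}W^{(\ell-i)}. \tag{B.6}
$$
We bound the contribution of one interval $J$ to each term.

*First term.* If $J$ is not agreeing, then $r^{(\ell)}=f^{(\ell)}-q^{(\ell)}$ has one sign on $J$. Lemma 2.1(a) gives the bound $C\delta e(J)$.

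If $J$ is agreeing, $\chi$ is nonzero on at most $2\ell+2$ blocks and is monotone on each. Write $\chi=\int_0^1\mathbf 1\{\chi>x\}\,dx$ and apply (B.4) on each of these blocks.

*Second term.* The function $\rho$ is supported in the transition intervals and vanishes at their endpoints. By (B.5), $|T|\,\|\rho'\|_T\le Ce(T)$. Lemma 2.1(c) gives $|\int_T\rho u|\le C\delta e(T)$.

*Third term.* If $\chi=1$ on $J$, the contribution is at most $e(J)h^m\|u^{(m)}\|_J$. Otherwise only the two transition intervals contribute. Each has $|T|\ge3h$, so Lemma 2.1(b) gives
$$
h^m\|(\chi u^{(\ell)})^{(k)}\|_T
\le C\Big(\frac h{|T|}\Big)^m\sum_{j=\ell}^m|T|^j\|u^{(j)}\|_T
\le C\big(\delta+h^m\|u^{(m)}\|_T\big).
$$
The contribution of $T$ is at most $e(T)$ times this quantity.

**Step 6. Summation.** Insert these bounds in (B.6), and use $\theta_J\le\delta+h^m\|f^{(m)}\|_J+e(J)$. By Cauchy–Schwarz,
$$
\begin{aligned}
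\|r\|_h^2&\le C\sum_J\Big(e(J)\big(\delta+h^m\|u^{(m)}\|_J\big)+\delta^2+\delta h^m\|f^{(m)}\|_J\Big)\\
&\le C\|r\|_h\big(\sqrt n\,\delta+h^m\|u^{(m)}\|\big)+C\big(n\delta^2+\sqrt n\,\delta h^m\|f^{(m)}\|\big).
\end{aligned}
$$
Young's inequality absorbs the factor $\|r\|_h$ and gives (2.2). $\square$

## References

1. P. C. Bellec, Sharp oracle inequalities for least squares estimators in shape restricted regression, *Ann. Statist.* 46 (2018), 745–780.
2. S. Chatterjee and J. Lafferty, Adaptive risk bounds in unimodal regression, *Bernoulli* 25 (2019), 1–25.
3. X. Chen, V. Chernozhukov, I. Fernández-Val, S. Kostyshak and Y. Luo, Shape-enforcing operators for generic point and interval estimators of functions, *J. Mach. Learn. Res.* 22 (2021); arXiv:1809.01038.
4. V. Chernozhukov, I. Fernández-Val and A. Galichon, Improving point and interval estimators of monotone functions by rearrangement, *Biometrika* 96 (2009), 559–575.
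5. P. L. Davies and A. Kovac, Local extremes, runs, strings and multiresolution, *Ann. Statist.* 29 (2001), 1–65.
6. P. L. Davies, A. Kovac and M. Meise, Nonparametric regression, confidence regions and regularization, *Ann. Statist.* 37 (2009), 2597–2625.
7. D. L. Donoho, One-sided inference about functionals of a density, *Ann. Statist.* 16 (1988), 1390–1420.
8. L. Dümbgen and V. G. Spokoiny, Multiscale testing of qualitative hypotheses, *Ann. Statist.* 29 (2001), 124–152.
9. O. Y. Feng, Y. Chen, Q. Han, R. J. Carroll and R. J. Samworth, Nonparametric, tuning-free estimation of S-shaped functions, *J. R. Stat. Soc. B* 84 (2022), 1324–1352.
10. Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.
11. E. Mammen, Nonparametric regression under qualitative smoothness assumptions, *Ann. Statist.* 19 (1991), 741–759.
12. E. Mammen, J. S. Marron and N. I. Fisher, Some asymptotics for multimodality tests based on kernel density estimates, *Probab. Theory Related Fields* 91 (1992), 115–132.
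13. E. Mammen and C. Thomas-Agnan, Smoothing splines and shape restrictions, *Scand. J. Statist.* 26 (1999), 239–252.
14. M. Nussbaum, Spline smoothing in regression models and asymptotic efficiency in $L_2$, *Ann. Statist.* 13 (1985), 984–997.
15. K. S. Riedel, Piecewise convex function estimation: pilot estimators, arXiv:1803.03899.
16. F. Utreras, Smoothing noisy data under monotonicity constraints: existence, characterization and convergence rates, *Numer. Math.* 47 (1985), 611–625.
17. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
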